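\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Small Kronecker weights for the $p$-radius and a superpolynomial
lower bound for matrix identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
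Ogura, Preciado and Jungers bound the $p$-radius of a family of $n\times n$
matrices from below by averaging the family, through Kronecker products,
against $m\times m$ weights. If $m\leq\log_4(n+1)$, then all these bounds can
vanish on a family whose $p$-radius is positive. This paper shows that
$m=(\log n)^{O(\log\log n)}$ is always enough. At that size the best bound is
within a factor of the $1$-radius that depends only on $n$, and the spectra of
the weighted averages determine the $p$-radius for every $p$. Both facts follow
from a theorem on polynomial identities. In characteristic zero, an algebraic
branching program computing a nonzero identity of $m\times m$ matrices has at
least $\exp\exp(\Omega(\sqrt{\log m}))$ nodes, and at least
$\exp(m^{\Omega(1)})$ nodes if the degree is polynomial in $m$. This is a
superpolynomial form of a conjecture of Bogdanov and Wee. The size
$2^{\Omega(m)}$ that they predicted is not proved here. A Markovian version of
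the bound is also given.
\end{abstract}

\end{frontmatter}

\section{Introduction}

For $p\geq1$, the \emph{$p$-radius} of a family $\mathcal M=\{A_1,\dotsc,A_N\}$
of real $n\times n$ matrices is
\begin{equation*}
\rho_p(\mathcal M)=\lim_{k\to\infty}\Biggl(N^{-k}\sum_{i_1,\dotsc,i_k=1}^N
\norm{A_{i_k}\dotsm A_{i_1}}^p\Biggr)^{1/(pk)}.
\end{equation*}
A linear system that switches independently and uniformly among the $A_i$ is
$p$th mean stable exactly when this number is less than one. The same number
governs the $L^p$ regularity of refinable functions. It has a closed formula
for even $p$, and for integer $p$ in the presence of an invariant
cone~\cite{Protasov}. In general one relies on approximations
\cite{JungersProtasov,Morris}.

Ogura, Preciado and Jungers~\cite{OPJ} introduced lower bounds that need no
hypothesis on $\mathcal M$. For $m\times m$ real weights
$\mathcal W=\{W_1,\dotsc,W_N\}$ they set
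\begin{equation*}
\lambda_{\mathcal W}(\mathcal M)=\rho\Biggl(\frac1N\sum_{i=1}^NW_i\otimes A_i\Biggr),
\qquad
\ell_m(\mathcal M)=\sup_{\rho_\infty(\mathcal W)\leq1}\lambda_{\mathcal W}(\mathcal M),
\end{equation*}
where $\rho_\infty$ is the joint spectral radius, and they proved that
$\ell_m\leq\rho_1$. The optimization has $Nm^2$ variables, so one wants to know
how small $m$ can be. For $m=n$ the bound dominates that of Zhou~\cite{Zhou},
and it is positive whenever $\rho_1$ is. For smaller $m$ even positivity is in
doubt, because cancellations can make every weighted average nilpotent.

Such cancellations are polynomial identities of $m\times m$ matrices that are
computed by small algebraic branching programs. Bogdanov and Wee~\cite{BW}
conjectured that a program computing a nonzero identity must have size
exponential in $m$; see also~\cite{ACGMR}, where a hardness hypothesis of this
kind is used to derandomize rational identity testing. The classical fact that
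an identity has degree at least $2m$~\cite{AL} gives a linear lower bound.
Arvind, Joglekar, Mukhopadhyay and Raja~\cite{AJMR} proved that an identity has
exponentially many monomials, but a small program can have exponentially many
monomials too. The works \cite{FS,OpenAI,Lu} construct explicit test matrices
for formulas and branching programs, which is a different goal from ours. To
our knowledge, no superpolynomial lower bound was known.

In this paper we prove such a bound, with no restriction on the program or on
the number of variables. As a consequence, weights of size
$(\log n)^{O(\log\log n)}$ suffice for every family of $n\times n$ matrices,
whereas size $\log_4(n+1)$ does not. The proof passes to characteristic two.
There, generic matrices can be chosen so that every nonzero polynomial in them
is, to leading order, a scalar matrix. Such matrices can evaluate the short
pieces of a polynomial without disturbing a second set of matrices, acting on
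the same space, that joins the pieces. This squares the degree that can be
handled and multiplies the size only by a polylogarithmic factor.

Section~\ref{sec:weights} states the results and derives those on the
$p$-radius. Section~\ref{sec:identities} proves the theorem on identities, and
Section~\ref{sec:markov} treats Markovian switching. We write $\norm{\cdot}$ for
the spectral norm and $\rho(\cdot)$ for the spectral radius. Logarithms are to
base two unless marked otherwise. For a word $\alpha=i_1\dotsm i_k$ we put
$\abs\alpha=k$ and $A_\alpha=A_{i_1}\dotsm A_{i_k}$. The following known facts
will be used.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item $\ell_m(\mathcal M)\leq\rho_1(\mathcal M)$, and
$\rho_p(\mathcal M)^p=\rho_1(A_1^{\otimes p},\dotsc,A_N^{\otimes p})$ for every
positive integer $p$ \cite{OPJ,JungersProtasov}.
\item The $p$-radius of a block triangular family equals that of its block
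diagonal part \cite[Proposition~2.5]{Morris}.
\item The polynomial $\sum_{\pi\in S_{2m}}\operatorname{sgn}(\pi)\,
x_{\pi(1)}\dotsm x_{\pi(2m)}$ vanishes on $m\times m$ matrices \cite{AL}.
\item If a semigroup of $n\times n$ matrices consists of nilpotent matrices,
then every product of $n$ of its elements is zero (Levitzki; see \cite{RR}).
\end{enumerate}
\end{proposition}

\section{Lower bounds with small weights}\label{sec:weights}

For $s\geq2$ define
\begin{equation*}
\mm(s)=4\,(7\log s)^{2\lceil\log\log s\rceil}.
\end{equation*}
This function grows more slowly than every positive power of $s$. Our result on
the $p$-radius is the following.

\begin{theorem}\label{thm:weights}
Let $m\geq\mm(2n^2)$, and let $\mathcal M$ and $\mathcal M'$ be families of $N$
real $n\times n$ matrices.
\begin{enumerate}
\item There is a constant $\kappa_n>0$, depending only on $n$, such that
\begin{equation*}
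\kappa_n\,\rho_1(\mathcal M)\leq\ell_m(\mathcal M)\leq\rho_1(\mathcal M).
\end{equation*}
\item Suppose that $\sum_iW_i\otimes A_i$ and $\sum_iW_i\otimes A_i'$ have the
same characteristic polynomial for all real $m\times m$ weights with
$\norm{W_i}\leq1$. Then $\tr A_\alpha=\tr A'_\alpha$ for every word $\alpha$,
and $\rho_p(\mathcal M)=\rho_p(\mathcal M')$ for every $p\geq1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For an integer $p$, the first claim applies to the matrices $A_i^{\otimes p}$
with $m\geq\mm(2n^{2p})$. For fixed $n$ this size is quasi-polynomial in $p$,
while the weights behind Zhou's bound have size $n^p$. The theorem is an
asymptotic statement: $\mm(2n^2)$ is smaller than $n$ only for very large $n$,
and $\kappa_n$ is obtained by compactness.
\end{remark}

The next example shows that the size must grow at least logarithmically.

\begin{example}\label{ex:wedge}
Take the exterior algebra of $\mathbb R^{2m}$ and identify its top element
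$e_1\wedge\dotsb\wedge e_{2m}$ with $1$. The resulting space has dimension
$4^m-1$ and is graded by the integers modulo $2m$. For $1\leq i\leq N=2m$, let
$A_i$ act on the degrees $0,\dotsc,2m-1$ by $v\mapsto e_i\wedge v$. The product
$A_1\dotsm A_{2m}$ fixes $1$, so $\rho_1\geq1/N$.

Now let $T=\sum_iW_i\otimes A_i$ with $m\times m$ weights. On the part of degree
zero, $T^{2m}$ acts as the polynomial in Proposition~\ref{prop:known}(3), and so
it vanishes there. Since $T$ raises the degree by one, $T^{4m}=0$. Hence
$\ell_m=0$. Padding with zeros gives such a family whenever $m\leq\log_4(n+1)$.
\end{example}

We now turn to the algebraic statement behind Theorem~\ref{thm:weights}.
Polynomials are in noncommuting variables $x_1,x_2,\dotsc$ unless the context
says otherwise. A polynomial over an infinite field is an \emph{identity of size
$m$} if it vanishes on all $m\times m$ matrices over that field.

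\begin{definition}
The \emph{width} of a homogeneous polynomial
$f=\sum_{\abs\alpha=k}f_\alpha x_\alpha$ is the largest rank of the matrices
$[f_{\alpha\beta}]_{\abs\alpha=t,\,\abs\beta=k-t}$, $0\leq t\leq k$.
\end{definition}

These are the matrices of Nisan~\cite{Nisan}. The main result of the paper is
the following theorem.

\begin{theorem}\label{thm:main}
Let $k\geq2$, and let $f$ be a nonzero homogeneous polynomial of degree at most
$k$ and width at most $w$ over a field of characteristic zero. If
\begin{equation}\label{eq:main}
m\geq2\,k^{1/2^j}\bigl(\log(k^6w)\bigr)^{2j}
\end{equation}
for some integer $j\geq0$, then $f$ is not an identity of size $m$. In
particular, this conclusion holds if $k,w\leq s$ and $m\geq\mm(s)$.
\end{theorem}

The last assertion is the case $j=\lceil\log\log s\rceil$. We postpone the proof
to Section~\ref{sec:identities} and first draw the consequences.

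An \emph{algebraic branching program} is a directed acyclic graph with a source
and a sink, whose edges carry affine forms in the variables. It computes the
sum, over all paths from the source to the sink, of the ordered products of the
labels. The identity in Proposition~\ref{prop:known}(3) has a program with $4^m$
nodes.

\begin{corollary}\label{cor:abp}
Suppose that a program with $s$ nodes computes a nonzero identity of size $m$
over a field of characteristic zero. Then, as $m\to\infty$,
\begin{equation*}
\log\log s\geq(1-o(1))\sqrt{\tfrac12\log m}.
\end{equation*}
If moreover the degree is at most $m^C$, where $C\geq1$ and $m\geq2$, then
\begin{equation*}
\log s>(\sqrt m/2)^{1/(2j)}-6C\log m,\qquad j=\lceil\log(2C)\rceil .
\end{equation*}
\end{corollary}

\begin{proof}
Write the $s\times s$ matrix of edge labels as $L_0+\sum_ix_iL_i$. The matrix
$L_0$ is nilpotent, so $D=(I-L_0)^{-1}$ exists. The coefficient of
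$x_{i_1}\dotsm x_{i_k}$ is the source--sink entry of $DL_{i_1}\dotsm DL_{i_k}D$.
Thus each nonzero homogeneous component has width at most $s$ and degree less
than $s$. Scaling the variables shows that each component is an identity.
Theorem~\ref{thm:main} therefore gives $m<\mm(s)$, and the first claim follows
from $\log\mm(s)=(2+o(1))(\log\log s)^2$. For the second claim, apply the
theorem with $k=m^C$ and $w=s$, and note that $k^{1/2^j}\leq\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
It is enough to treat $m=\lceil\mm(2n^2)\rceil$, since weights can be padded
with zeros.

We start with the second claim. Put $\tau(\alpha)=\tr A_\alpha-\tr A'_\alpha$
and suppose that $\tau$ is not identically zero. The span of the products of at
most $k$ of the matrices $\diag(A_i,A_i')$ grows strictly with $k$ until it
stabilizes, and its dimension is at most $2n^2$. Hence $\tau$ is nonzero on some
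word of length $k\leq2n^2$. Comparing the traces of the $k$th powers of the two
Kronecker sums gives
\begin{equation*}
\sum_{\abs\alpha=k}\tau(\alpha)\tr W_\alpha=0
\end{equation*}
on an open set of weights, and thus for all weights. Differentiate with respect
to $W_i$ in a direction $H$. Since $\tau$ is invariant under cyclic shifts, we
obtain $k\tr(Hf_i(\mathcal W))=0$, where
$f_i=\sum_{\abs\alpha=k-1}\tau(i\alpha)x_\alpha$. So every $f_i$ is an identity
of size $m$, and some $f_i$ is nonzero. The formula
$\tau(i\alpha\beta)=\tr\bigl((A_iA_\alpha)A_\beta\bigr)
-\tr\bigl((A'_iA'_\alpha)A'_\beta\bigr)$ shows that its width is at most $2n^2$.
This contradicts Theorem~\ref{thm:main}, so $\tau=0$. In characteristic zero,
two representations with the same character have the same composition factors.
Proposition~\ref{prop:known}(2) now shows that the $p$-radii agree.

For the first claim, let $o(\mathcal M)$ be the maximum of
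$\lambda_{\mathcal W}(\mathcal M)$ over the $m\times m$ weights with
$\norm{W_i}\leq1$. Then $o\leq\ell_m$. The function $o$ is continuous,
positively homogeneous, and invariant under simultaneous similarity. If
$o(\mathcal M)=0$, then the second claim with $A_i'=0$ shows that all nonempty
products of the $A_i$ have trace zero. They are then nilpotent, and all products
of length $n$ vanish by Proposition~\ref{prop:known}(4).

We first fix $N$ and use the minimal vectors of Kempf and Ness~\cite{KN}. Write
$\abs{\mathcal C}^2=\sum_i\tr(C_i^\top C_i)$, and consider the families
$\mathcal C$ with
\begin{equation}\label{eq:balanced}
\sum_iC_iC_i^\top=\sum_iC_i^\top C_i .
\end{equation}
A nonzero family of this kind has $o(\mathcal C)>0$. Otherwise it has a nonzero
product of maximal length. The range of that product lies in the sum of the
ranges of the $C_i$ and in their common kernel, and these two spaces are
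orthogonal by \eqref{eq:balanced}. By compactness there is $\kappa(n,N)>0$ with
$o(\mathcal C)\geq\kappa(n,N)\abs{\mathcal C}$ whenever \eqref{eq:balanced}
holds.

Given $\mathcal M$, let $\mathcal C$ minimize $\abs{\cdot}$ on the closure of its
similarity class. Differentiating along $e^{tH}C_ie^{-tH}$ for symmetric $H$
yields \eqref{eq:balanced}. Every family $\mathcal M''$ similar to $\mathcal M$
satisfies $\rho_1(\mathcal M)\leq\abs{\mathcal M''}$. Therefore
\begin{equation}\label{eq:fixedN}
o(\mathcal M)=o(\mathcal C)\geq\kappa(n,N)\abs{\mathcal C}
\geq\kappa(n,N)\rho_1(\mathcal M).
\end{equation}

It remains to remove the dependence on $N$. We may assume that the compact set
$\mathcal Z=\{N^{-1}\sum_iw_iA_i:\abs{w_i}\leq1\}$ spans a space of dimension
$d$ with $1\leq d\leq n^2$. Choose a basis
$\mathcal B=\{B_1,\dotsc,B_d\}\subset\mathcal Z$ of maximal volume. By Cramer's
rule, every element of $\mathcal Z$ has its coordinates in $[-1,1]$. If
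$A_i=\sum_ja_{ij}B_j$, then the choice $w_i=\operatorname{sgn}a_{ij}$ gives
$N^{-1}\sum_i\abs{a_{ij}}\leq1$ for each $j$. Expanding products, we obtain
$\rho_1(\mathcal M)\leq d\,\rho_1(\mathcal B)$. On the other hand, writing
$B_j=N^{-1}\sum_iw_{ij}A_i$ with $\abs{w_{ij}}\leq1$, we have
\begin{equation*}
\frac1d\sum_jW_j\otimes B_j
=\frac1N\sum_i\Bigl(\frac1d\sum_jw_{ij}W_j\Bigr)\otimes A_i,
\end{equation*}
so $o(\mathcal B)\leq o(\mathcal M)$. Applying \eqref{eq:fixedN} to $\mathcal B$
proves the claim with $\kappa_n=\min_{d\leq n^2}\kappa(n,d)/d$.
\end{proof}

\section{Identities of small width}\label{sec:identities}

This section proves Theorem~\ref{thm:main}. Until the last proof, $\F$ is an
infinite field of characteristic two.

We regard a homogeneous polynomial of degree $k$ as a tensor
$f\in V^{\otimes k}$, where $V$ is the finite-dimensional span of the variables.
Its width is its largest rank across the cuts
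$V^{\otimes t}\otimes V^{\otimes(k-t)}$. Linear maps applied on either side of a
cut do not increase the rank across it. A substitution is a linear map $\phi$
from $V$ to a matrix algebra. We extend it multiplicatively to all polynomials
and write $f(\phi)$ for the value.

We say that size $m$ \emph{detects} $f$ if $f$ is not an identity of size $m$.
Evaluation at matrices of indeterminates shows that being an identity amounts to
a system of linear equations in the coefficients of $f$. This system has integer
coefficients and does not depend on the infinite field. In particular, to detect
$f$ we may use matrices over any extension of $\F$. If a size detects $f$, then
so does every larger size.

Let us describe the plan. We cut $f$ into short pieces in all possible ways and
treat the pieces as new variables. Lemma~\ref{lem:scalar} evaluates the pieces
by matrices that are scalar to leading order. Lemma~\ref{lem:values} shows that
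a few such evaluations serve for all the pieces at once. Only there is small
width used in an essential way. Proposition~\ref{prop:square} combines the two.

The first lemma uses the recursion on halves of Forbes and Shpilka~\cite{FS}.
Its rank argument is close in spirit to the logarithmic support bounds
of~\cite{ASS}.

\begin{lemma}\label{lem:values}
Let $r$ be a power of two, and let $P(q_1,\dotsc,q_r)$ be a nonzero commutative
polynomial over $\F$, where each $q_l$ is a block of $d$ variables. Suppose
that, for each $l$, $P$ is a sum of at most $w$ products of a polynomial in
$q_1,\dotsc,q_l$ and a polynomial in $q_{l+1},\dotsc,q_r$. Then $P$ is nonzero
at a point of $(\F^d)^r$ whose $r$ blocks take at most
$1+\lfloor\log w\rfloor\log r$ distinct values.
\end{lemma}

\begin{proof}
The case $r=1$ is clear. Let $r\geq2$, and let $a$ be the bound for $r/2$.
Fixing one half of the blocks preserves the hypothesis on the other half, as
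long as the result is nonzero. So we can apply the induction hypothesis to the
left half and then to the right half. This gives a point where $P\neq0$ and
each half takes at most $a$ values. Replace these values by blocks of
indeterminates $s_1,\dotsc,s_a$ on the left and $t_1,\dotsc,t_a$ on the right.
We obtain a nonzero polynomial $R(s;t)$ that is a sum of at most $w$ products of
a polynomial in $s$ and a polynomial in $t$.

Choose a minimal set $J\subset\{1,\dotsc,a\}$ such that $R$ remains nonzero
after setting $s_i=t_i$ for all $i\notin J$. Give these common blocks values in
$\F^d$ so that the resulting polynomial $R'$ in $(s_i,t_i)_{i\in J}$ is nonzero.
By minimality, $R'$ vanishes whenever $s_i=t_i$ for some $i\in J$.

For points $\theta_i^0,\theta_i^1\in\F^d$, $i\in J$, consider the matrix
\begin{equation*}
\Bigl[R'\bigl((\theta_i^{x_i})_{i\in J};(\theta_i^{1-y_i})_{i\in J}\bigr)
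\Bigr]_{x,y\in\{0,1\}^J}.
\end{equation*}
If $x_i\neq y_i$, then $1-y_i=x_i$ and the entry is zero. Each diagonal entry is
a nonzero polynomial in the $\theta$'s, being $R'$ with its variables renamed.
As $\F$ is infinite, we can make all diagonal entries nonzero. The matrix then
has rank $2^{\abs J}$, and hence $2^{\abs J}\leq w$. A diagonal entry is a
nonzero value of $P$ at a point whose blocks take at most
$a+\abs J\leq a+\lfloor\log w\rfloor$ values.
\end{proof}

The second lemma rests on the classical fact that, in positive characteristic,
a Weyl algebra becomes a matrix algebra after extending its center~\cite{Revoy}.
We write $O(\eps)$ for a matrix of polynomials divisible by $\eps$.

\begin{lemma}\label{lem:scalar}
Let $M=2^\nu$. There are a finite list $z$ of commuting indeterminates and a
substitution $\chi\colon V\to\F[z,\eps]^{M\times M}$ with the following
properties.
\begin{enumerate}
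\item $g(\chi)=0$ if and only if $g$ is an identity of size $M$.
\item The spaces $\{g(\chi):g\in V^{\otimes j}\}$, $j\geq1$, are linearly
independent over $\F$.
\item If $g$ is any polynomial over $\F$ with $g(\chi)\neq0$, then
\begin{equation*}
g(\chi)=\eps^\omega\bigl(\sigma(z)I+O(\eps)\bigr)
\end{equation*}
for an integer $\omega\geq0$ and a nonzero $\sigma\in\F[z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices
\begin{equation*}
\mathsf a=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
\mathsf b=\begin{bmatrix}0&0\\1&0\end{bmatrix}
\end{equation*}
satisfy $\mathsf{ab}-\mathsf{ba}=\diag(1,-1)=I$, because the characteristic is
two. Let $\mathsf a_l,\mathsf b_l$ be their copies acting on the $l$th factor of
$(\F^2)^{\otimes\nu}$. With indeterminates $\xi_l,\zeta_l$, put
\begin{equation*}
u_l=\xi_lI+\eps\mathsf a_l,\qquad v_l=\zeta_lI+\eps\mathsf b_l .
\end{equation*}
Then $u_lv_l-v_lu_l=\eps^2I$, and all other pairs commute. Use multi-index
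notation, take further indeterminates $y_{i\alpha\beta}$, and define
\begin{equation*}
\chi(x_i)=\sum_{\alpha,\beta\in\{0,1\}^\nu}y_{i\alpha\beta}\,u^\alpha v^\beta,
\qquad z=(y,\xi,\zeta).
\end{equation*}

Over the field $\F(\xi,\zeta,\eps)$, the matrices $I,u_l,v_l,u_lv_l$ have the
same span as $I,\mathsf a_l,\mathsf b_l,\mathsf a_l\mathsf b_l$. Therefore the
$M^2$ matrices $u^\alpha v^\beta$ in the last sum form a basis of all
$M\times M$ matrices over that field. So $\chi$ is a generic substitution, which
proves the first claim. The second holds because $g(\chi)$ is homogeneous of
degree $j$ in $y$ for $g\in V^{\otimes j}$.

By the commutation relations, $g(\chi)$ is an $\F$-linear combination of
distinct expressions $\eps^ey^\gamma u^\alpha v^\beta$, now with arbitrary
nonnegative exponents. Each of them equals
$\eps^e(y^\gamma\xi^\alpha\zeta^\beta I+O(\eps))$. Let $\omega$ be the least $e$
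that occurs with a nonzero coefficient. The terms with $e=\omega$ contribute
distinct monomials $y^\gamma\xi^\alpha\zeta^\beta$, so they cannot cancel. This
proves the third claim.
\end{proof}

We come to the central step. As in~\cite{AJMR}, the substitution below is an
automaton that guesses where to cut each monomial.

\begin{proposition}\label{prop:square}
Let $r\geq2$ and $M$ be powers of two. Suppose that size $M$ detects every
nonzero homogeneous polynomial over $\F$ of degree at most $r$ and width at most
$r^2w$. Put
\begin{equation*}
c=1+\lfloor\log(r^2w)\rfloor\log r .
\end{equation*}
Then size $cM$ detects every nonzero homogeneous polynomial over $\F$ of degree
at most $r^2$ and width at most $w$.
\end{proposition}

\begin{proof}
Let $f\in V^{\otimes k}$ be such a polynomial. We may assume $r<k\leq r^2$. Take
$\chi$ from Lemma~\ref{lem:scalar}, and put
\begin{equation*}
U=\bigoplus_{j=1}^kV^{\otimes j},\qquad
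\mathcal E=\{g(\chi):g\in U\}.
\end{equation*}
We also write $\chi$ for the $\F$-linear map $U\to\mathcal E$. All tensor
products below are over $\F$.

\emph{Step 1: cutting into pieces.} Let $\Delta_l$ send a word to the sum of its
splittings into $l$ consecutive nonempty words. Thus $\Delta_lf\in U^{\otimes l}$.
Define
\begin{equation*}
F=\chi^{\otimes r}(\Delta_rf)\in\mathcal E^{\otimes r}.
\end{equation*}
For $1\leq l<r$, the tensor $\Delta_rf$ is the sum, over $1\leq t<k$, of the
images of $f\in V^{\otimes t}\otimes V^{\otimes(k-t)}$ under
$\Delta_l\otimes\Delta_{r-l}$. So $F$ has width at most $kw\leq r^2w$.

We claim that $F\neq0$. Write $k=j_1+\dotsb+j_r$ with $1\leq j_l\leq r$. By
Lemma~\ref{lem:scalar}(2), splittings with different lengths contribute to
independent subspaces of $\mathcal E^{\otimes r}$. It is therefore enough to
find linear functionals $\Lambda_l$ on $V^{\otimes j_l}$ that factor through
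$\chi$ and satisfy $(\Lambda_1\otimes\dotsb\otimes\Lambda_r)(f)\neq0$.

Start with any functionals for which this value is nonzero, and modify them one
at a time. Applying all of them except $\Lambda_l$ to $f$ gives a nonzero
$g\in V^{\otimes j_l}$ of width at most $w$. By hypothesis and
Lemma~\ref{lem:scalar}(1), $g(\chi)\neq0$. Hence we can replace $\Lambda_l$ by a
functional that factors through $\chi$ and is nonzero on $g$. After $r$ such
replacements the claim is proved.

\emph{Step 2: the leading part.} Filter $\mathcal E$ by divisibility by powers
of $\eps$, and choose a basis $\{e_h\}$ adapted to this filtration. By
Lemma~\ref{lem:scalar}(3),
\begin{equation}\label{eq:basis}
e_h=\eps^{\omega_h}\bigl(\sigma_h(z)I+O(\eps)\bigr),
\end{equation}
and the polynomials $\sigma_h$ with a given value of $\omega_h$ are linearly
independent. So, with a new indeterminate $\tau$, the polynomials
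$\tau^{\omega_h}\sigma_h(z)$ are linearly independent.

Write $F=\sum_{\mathbf h}F_{\mathbf h}\,e_{h_1}\otimes\dotsb\otimes e_{h_r}$ and
$\omega(\mathbf h)=\omega_{h_1}+\dotsb+\omega_{h_r}$. Let $\Omega$ be the least
value of $\omega(\mathbf h)$ with $F_{\mathbf h}\neq0$, and let $F^0\neq0$ be the
part of $F$ with $\omega(\mathbf h)=\Omega$. Its width is at most $r^2w$.
Indeed, the tensor with coefficients
$\eps^{\omega(\mathbf h)-\Omega}F_{\mathbf h}$ has the same ranks as $F$ over
$\F(\eps)$, and it specializes to $F^0$ at $\eps=0$.

\emph{Step 3: reduction to $c$ variables.} The commutative polynomial
\begin{equation*}
P(q_1,\dotsc,q_r)=\sum_{\mathbf h}F^0_{\mathbf h}
\prod_{l=1}^r\tau_l^{\omega_{h_l}}\sigma_{h_l}(z_l),\qquad q_l=(\tau_l,z_l),
\end{equation*}
is nonzero by Step~2. It satisfies the hypothesis of Lemma~\ref{lem:values} with
$r^2w$ in place of $w$. So it is nonzero at a point whose blocks all belong to a
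list $(\bar\tau_a,\bar z_a)$, $1\leq a\leq c$, of points with coordinates in
$\F$. Define linear functionals on $\mathcal E$ by
$\lambda_a(e_h)=\bar\tau_a^{\,\omega_h}\sigma_h(\bar z_a)$, and put
\begin{equation*}
H=(\lambda_1,\dotsc,\lambda_c)^{\otimes r}(F^0)\in(\F^c)^{\otimes r}.
\end{equation*}
One coefficient of $H$ is the nonzero value of $P$ just found. Thus $H$ is a
nonzero polynomial in $c$ variables, of degree $r$ and width at most $r^2w$. By
hypothesis there are $Z_1,\dotsc,Z_c\in\F^{M\times M}$ with
$H(Z_1,\dotsc,Z_c)\neq0$.

Let $\pi_a\colon\F[z,\eps]^{M\times M}\to\F[\eps]^{M\times M}$ be the algebra
homomorphism that substitutes $\bar z_a$ for $z$ and $\bar\tau_a\eps$ for
$\eps$. Define a substitution on $\mathcal E$ by
\begin{equation*}
\psi(e)=\sum_{a=1}^cZ_a\,\pi_a(e).
\end{equation*}
Because the leading terms in \eqref{eq:basis} are scalar matrices,
\begin{equation*}
\psi(e_h)=\eps^{\omega_h}\Bigl(\sum_{a=1}^c\lambda_a(e_h)Z_a+O(\eps)\Bigr).
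\end{equation*}
It follows that
\begin{equation}\label{eq:nonzero}
F(\psi)=\eps^\Omega\bigl(H(Z_1,\dotsc,Z_c)+O(\eps)\bigr)\neq0 .
\end{equation}

\emph{Step 4: a substitution for $f$.} For $x\in V$ put
\begin{equation*}
X(x)=\diag\bigl(\pi_1\chi(x),\dotsc,\pi_c\chi(x)\bigr),\quad
B=\begin{bmatrix}Z_1&\cdots&Z_c\end{bmatrix},\quad
C=\begin{bmatrix}I&\cdots&I\end{bmatrix}^\top .
\end{equation*}
Then $B\,g(X)\,C=\psi(\chi(g))$ for every $g\in U$. With one more indeterminate
$\eta$, define the substitution
\begin{equation*}
\phi(x)=X(x)\,(I+\eta CB)
\end{equation*}
of size $cM$ over $\F(\eps,\eta)$. The matrix $I+\eta CB$ is invertible over
this field. In each monomial of $f(\phi)(I+\eta CB)^{-1}$ there is one factor
$I+\eta CB$ between any two consecutive letters. Expanding these factors, and
cutting the monomial wherever $\eta CB$ is chosen, we obtain
\begin{equation*}
B\,f(\phi)\,(I+\eta CB)^{-1}C
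=\sum_{l=1}^k\eta^{l-1}\bigl(\chi^{\otimes l}(\Delta_lf)\bigr)(\psi).
\end{equation*}
The coefficient of $\eta^{r-1}$ is $F(\psi)$, which is nonzero by
\eqref{eq:nonzero}. Hence $f(\phi)\neq0$.
\end{proof}

\begin{remark}
Both uses of the hypothesis, in Steps~1 and~3, take place on the same
$M$-dimensional space. A tensor product of the two substitutions would have size
of order $M^2$ for degree $r^2$, and iterating that construction would gain
nothing over the degree bound.
\end{remark}

It remains to iterate the proposition and to return to characteristic zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $f$ is an identity of size $m$ over a field $\mathbb K$ of
characteristic zero. By Chevalley's extension theorem \cite[Section~3.1]{EP},
$\mathbb K$ has a valuation ring whose maximal ideal contains $2$. Divide $f$ by
a coefficient of least valuation and reduce modulo that ideal. The result is a
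nonzero polynomial over a field of characteristic two, which we enlarge to an
infinite field $\F$. Its width is at most $w$, since vanishing minors still
vanish. It is an identity of size $m$, since that property is expressed by
linear equations with integer coefficients. So it suffices to prove the theorem
over $\F$.

Let $b\geq2$ be a power of two, let $S\geq16$, and let $\gamma$ be the largest
power of two not exceeding $(\log S)^2$. We claim that, for every $j\geq0$,
\begin{equation}\label{eq:claim}
\bigl[\,\deg g\leq b^{2^j}\ \text{ and }\
b^{2^{j+1}}\operatorname{width}(g)\leq S\,\bigr]
\ \Rightarrow\ \bigl[\,\text{size $\gamma^jb$ detects $g$}\,\bigr]
\end{equation}
for all nonzero homogeneous polynomials $g$ over $\F$.

Let $j=0$. A nonzero constant is detected in every size. Otherwise let
$x_{i_1}\dotsm x_{i_d}$ occur in $g$, where $1\leq d\leq b$. Substitute for $x_i$
the sum of the $d\times d$ matrix units $E_{t,t+1}$ over all $t$ with $i_t=i$,
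reading indices modulo $d$. The $(1,1)$ entry of the value is the coefficient of
the chosen monomial, so it is nonzero.

Let $j\geq1$, let $g$ have width $w'$, and put $r=b^{2^{j-1}}$. The assumptions
in \eqref{eq:claim} read $\deg g\leq r^2$ and $r^4w'\leq S$. By induction, size
$M=\gamma^{j-1}b$ detects every nonzero homogeneous polynomial of degree at most
$r$ and width at most $r^2w'$. Proposition~\ref{prop:square} shows that size
$cM$ detects $g$, where
\begin{equation*}
c\leq1+\log(r^2w')\log r\leq1+\tfrac14(\log S)^2
\leq\tfrac12(\log S)^2\leq\gamma .
\end{equation*}
This proves \eqref{eq:claim}.

Finally, let $j_0=\lceil\log\log k\rceil$. For $j>j_0$, the right-hand side of
\eqref{eq:main} is larger than for $j=j_0$, because $k^{1/2^{j_0}}\leq2$ and
$\log(k^6w)\geq6$. So we may assume $j\leq j_0$, which gives $2^{2^j}\leq k^2$.
Let $b$ be the least power of two with $b\geq k^{1/2^j}$. Then
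$2\leq b<2k^{1/2^j}$ and $k\leq b^{2^j}\leq k^3$. Thus \eqref{eq:claim} applies
to $f$ with $S=k^6w$, and $f$ is detected in size
$\gamma^jb\leq2k^{1/2^j}(\log(k^6w))^{2j}\leq m$.
\end{proof}

\section{The Markovian case}\label{sec:markov}

Let the switching signal $\sigma$ now be a Markov chain on $\{1,\dotsc,N\}$ with
transition matrix $Q=[q_{ij}]$. Following \cite[Section~3]{OPJ}, let
$\rho_1(\mathcal M,Q)$ be the supremum, over initial distributions, of
$\limsup_kE[\norm{A_{\sigma(k)}\dotsm A_{\sigma(1)}}]^{1/k}$. Let
$\ell_m(\mathcal M,Q)$ be the supremum of
\begin{equation*}
\rho\Biggl(\sum_{i,j=1}^Nq_{ij}\,W_{ij}\otimes A_i\otimes(e_je_i^\top)\Biggr)
\end{equation*}
over the families $\{W_{ij}\}$ of real $m\times m$ weights with joint spectral
radius at most one. Here $e_1,\dotsc,e_N$ is the standard basis of
$\mathbb R^N$.

\begin{corollary}
If $m\geq\mm(2n^2N^2)$, then
\begin{equation*}
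\kappa_{nN}\,\rho_1(\mathcal M,Q)\leq\ell_m(\mathcal M,Q)\leq\rho_1(\mathcal M,Q).
\end{equation*}
\end{corollary}

\begin{proof}
Let $\bar{\mathcal M}$ consist of the $N^2$ matrices
$N^2q_{ij}A_i\otimes(e_je_i^\top)$, which have size $nN$. It is shown in
\cite[Section~3]{OPJ} that $\rho_1(\mathcal M,Q)=\rho_1(\bar{\mathcal M})$. By
definition, $\ell_m(\mathcal M,Q)=\ell_m(\bar{\mathcal M})$. Now apply
Theorem~\ref{thm:weights} to $\bar{\mathcal M}$.
\end{proof}

\section{Conclusion}

We have shown that the least size of Kronecker weights giving a positive lower
bound for every $n\times n$ family of positive $1$-radius lies between
$\log_4(n+1)$ and $(\log n)^{O(\log\log n)}$. The upper estimate comes from a
superpolynomial lower bound on the branching programs of matrix identities in
characteristic zero. The factor $\log\log n$ in the exponent counts the
applications of Proposition~\ref{prop:square}. We have not been able to remove
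it, and the conjecture of Bogdanov and Wee in its exponential form, which would
give weights of logarithmic size, remains open. Good explicit values of
$\kappa_n$ are also left open.

\end{document}
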